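# The Price of Depth in Multi-level Feedback Links Selection: Minimax Regret without Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A purchase on a website comes at the end of a chain of clicks, so revenue is a product of feedbacks from several levels. Existing guarantees for selecting such links assume that the levels are independent. We remove this assumption. A site has $n$ levels, displays $L$ of $K$ links on each, and observes every displayed link. The feedbacks may be arbitrarily correlated or adversarial. For $L=1$ and fixed $K$, we prove that the minimax regret over $T$ rounds is
$$n^{\frac1{2K-1}}\;T^{\frac{2K-2}{2K-1}},$$
up to an arbitrarily small change of the exponents, for every depth between order $\log T$ and $T$. Thus depth costs only a polynomial factor, while the pool size sets the exponent of $T$: $2/3,\,4/5,\,6/7,\dots$ For general $L\le K/2$ the role of $K$ is played by $K/L^2+O(1)$, and the exponent is exactly $2/3$ once $L^2\ge K\ln2$. The upper bound uses lossy population recovery and accommodates attractiveness thresholds. The lower bound uses a long code to show that adaptive exploration cannot improve on uniform exploration in these exponents, even when the rounds are i.i.d.

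## I. Introduction

A visitor to an online shop passes through a homepage, a category page and several further pages before paying. On each page the operator can show only a few links from a larger pool. Each link has its own click-through rate (CTR), and revenue arrives only if the whole chain succeeds.

Cai, Chen, Huang and Lui [1] modeled this as a constrained bandit problem with *multi-level feedback*. They treated a stationary first level and a non-stationary second level, assumed independent of each other. They proved $O(T^{2/3})$ regret and $O(T^{5/6})$ violation of a threshold on the total CTR. They also described an $n$-level version, without analyzing it. Later work obtained rates of order $\sqrt T$, up to logarithms, for two stochastic levels [2] and for products of many independent factors [4].

Independence is hard to justify for a deep site, because the same visitor acts on every level. Suppose that half of the visitors click only on sports links and the other half only on fashion links. Every link has CTR $1/2$, yet a chain earns either $1/2$ or $0$. Non-stationarity has the same effect: two levels that drift together are correlated over time. The obvious remedy treats each of the $K^n$ chains as an arm, which gives regret about $\sqrt{K^nT}$. Lower bounds for related non-linear bandits are also exponential in the number of selected items [6], [7], [8]. This raises our question: *can a deep site be learned from multi-level feedback without independence, and at what rate?*

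We show that it can. A uniformly random display reveals a random subset of the feedbacks of every other selection, which is enough to estimate all compound revenues at once. The resulting algorithm explores blindly and its rate looks wasteful. Most of this paper is devoted to proving that the rate is the right one.

**Contributions:** (i) We formulate constrained $n$-level links selection with arbitrary dependence between levels (Sec. II). (ii) We give an algorithm, **RExp**, whose regret and violation are sub-linear in $T$ and grow at most as $n^{1/3}$ in the depth (Sec. III-A, III-B). (iii) We prove a lower bound whose exponents in both $n$ and $T$ match when $L=1$ and when $\sqrt{K\ln2}\le L\le K/2$, and nearly match in between (Sec. III-C, III-D). (iv) We show that the $L=1$ rate also holds for coverage rewards, and that no such rate is possible if feedback stops at the first failed level (Sec. IV).

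## II. Model

In this section we state the problem and define the exponents that appear in our bounds.

### A. Bandit Formulation (Constrained $n$-level Feedback)

A site has $n$ levels, each with a pool $[K]=\{1,\dots,K\}$ of links. Fix $1\le L<K$. A *selection* is a tuple $x=(I_1,\dots,I_n)$ of $L$-subsets of $[K]$. The logarithm of the number of selections is $\Lambda=n\ln\binom KL$.

In round $t$ the environment chooses an array $a^t\in[0,1]^{n\times K}$. The array may depend on earlier rounds, but not on the algorithm's random choices in round $t$. The algorithm displays $x_t=(I^t_1,\dots,I^t_n)$ and earns the compound reward $g_t(x_t)$, where
$$g_t(x)=\prod_{k=1}^n\Big(\frac1L\sum_{i\in I_k}a^t_{k,i}\Big).\tag{1}$$
This is the recursion $B=\sum_jA'_jB'_j$ of [1], scaled to $[0,1]$, when pages of equal depth share their pool and their display. The algorithm observes $a^t_{k,i}$ for all $k$ and all $i\in I^t_k$. As in [1], a displayed link is observed even if an earlier level returned zero.

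Some levels, possibly none, carry a threshold $h_k$. On these levels we assume that $\mathbb E[a^t_{k,i}\mid\text{past}]$ is an unknown constant $\bar a_{k,i}$. We assume nothing else. Write $\bar a_k(x)=\sum_{i\in I_k}\bar a_{k,i}$. Let $\mathcal P$ be the set of distributions $u$ over selections such that $\mathbb E_{x\sim u}\bar a_k(x)\ge h_k$ on each such level, and assume $\mathcal P\neq\emptyset$. The regret and violation are
$$\mathrm{Reg}(T)=\max_{u\in\mathcal P}\mathbb E\sum_{t=1}^T\big(\langle u,g_t\rangle-g_t(x_t)\big),\qquad
\mathrm{Vio}(T)=\max_k\mathbb E\sum_{t=1}^T\big[h_k-\mathbb E(\bar a_k(x_t)\mid\text{past})\big]_+ .$$

### B. The Exponents

A uniform $L$-subset of $[K]$ meets a fixed $L$-subset with probability $\rho=1-\binom{K-L}{L}/\binom KL$. When $K\ge2L$, we also put
$$q=\binom{K-L}{L},\qquad H(j)=1-\frac1q\binom{K-L-j}{L}\quad(0\le j\le L).$$
Thus $H(j)$ is the probability that a uniform $L$-subset of $K-L$ links meets $j$ fixed ones. Define
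$$s_+=\max\Big\{1,\frac{1-\rho}{\rho}\Big\},\qquad s_-=\max\Big\{1,\frac{1-H(L-1)}{H(L)}\Big\}.\tag{2}$$
For $L=1$, both equal $K-1$.

## III. Algorithm & Analysis

We first describe **RExp** ("Recovery with Exponential weights") and bound its regret and violation. We then prove the lower bound.

### A. Constrained Bandit Algorithm

Think of a visitor who picks a uniform link from each $I_k$ and fails on link $i$ with probability $1-a_{k,i}$. Then (1) is the probability that the number $F$ of failures is zero. Uniform exploration lets us see each failure with probability $\rho$. Estimating $\Pr(F=0)$ from such a thinned count is the lossy population recovery problem.

**Lemma 1** (Polyanskiy, Suresh and Wu [11, proof of Thm. 4 and Prop. 9]). *Let $\rho\in(0,1]$, $s=\max\{1,(1-\rho)/\rho\}$ and $b\in(0,1]$. There is a function $\varphi:\{0,\dots,n\}\to\mathbb R$ with $|\varphi|\le b^{1-s}$ and*
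$$\big|\mathbb E\,\varphi(\mathrm{Bin}(F,\rho))-\mathbf 1\{F=0\}\big|\le b\qquad\text{for }F=0,\dots,n.$$

We recall their argument. By linear programming duality, the minimum over $\varphi$ of the largest bias plus $b^s\|\varphi\|_\infty$ equals the maximum of $f(0)$ over certain polynomials $f$. These are the polynomials of degree at most $n$ for which the coefficients of $f(\zeta)$ and $f(1-\rho+\rho\zeta)$ have $\ell_1$-norms at most $1$ and $b^s$. If $\rho\ge1/2$, the disc $\{1-\rho+\rho\zeta:|\zeta|\le1\}$ contains $0$, so $f(0)\le b$. Otherwise the three-lines theorem, in the variable $(1+\zeta)/(1-\zeta)$, gives $f(0)\le(b^s)^{1/s}=b$.

Suppose that we display $(U_1,\dots,U_n)$ in round $t$. For any selection $x$, let $d_k$ be the average of $1-a^t_{k,i}$ over $i\in I_k\cap U_k$, with $d_k=0$ if the intersection is empty. Define
$$\tilde g_t(x)=\mathbb E\,\varphi(Z_1+\dots+Z_n),\qquad Z_k\sim\mathrm{Bernoulli}(d_k)\text{ independent}.\tag{3}$$
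The expectation is over the $Z_k$ only, so $\tilde g_t(x)$ can be computed from the observed feedback. Below, *projection* means minimizing relative entropy over the first argument.

> **Algorithm 1: RExp**
>
> **Init:** $s=s_+$, $b=(\Lambda/T)^{1/(2s+1)}$, $\eta=b^{2s}$, and $\varphi$ from Lemma 1.
>
> 1. If there are thresholds, cycle through the pools for $T_0=\lceil K/L\rceil\lceil T^{2/3}\ln(2nKT)\rceil$ rounds. Otherwise set $T_0=0$.
> 2. Define $\hat{\mathcal P}$ as $\mathcal P$, but with the empirical means from step 1 and thresholds $h_k-LT^{-1/3}$. If this set is empty, let it contain all distributions.
> 3. Let $p_{T_0+1}$ be the projection of the uniform distribution onto $\hat{\mathcal P}$.
> 4. For $t=T_0+1,\dots,T$:
>    - With probability $b$, display a uniform selection and set $\hat g_t=\tilde g_t/b$.
>    - Otherwise display $x_t\sim p_t$ and set $\hat g_t=0$.
>    - Let $p_{t+1}$ be the projection onto $\hat{\mathcal P}$ of the distribution proportional to $p_t(x)e^{\eta\hat g_t(x)}$.

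### B. Regret and Violation Analysis

**Theorem 1.** *Let $s=s_+$. Against every environment, **RExp** satisfies*
$$\mathrm{Reg}(T)\le5\Lambda^{\frac1{2s+1}}T^{\frac{2s}{2s+1}}+T_0+1,\qquad
\mathrm{Vio}(T)\le L\Big(\Lambda^{\frac1{2s+1}}T^{\frac{2s}{2s+1}}+T_0+2T^{2/3}+1\Big).$$

*Proof.* Both bounds are trivial if $\Lambda\ge T$ or $T_0\ge T$, so assume otherwise. Note that $bT=\Lambda^{1/(2s+1)}T^{2s/(2s+1)}$.

Fix $x$ and $a^t$, and let $m_k$ be the $k$-th factor of (1). Given $I_k\cap U_k\ne\emptyset$, a uniform element of the intersection is uniform in $I_k$, by symmetry. Hence $\mathbb Ed_k=\rho(1-m_k)$. The $U_k$ are independent, so unconditionally the $Z_k$ are independent $\mathrm{Bernoulli}(\rho(1-m_k))$ variables.

Their sum is therefore distributed as $\mathrm{Bin}(F,\rho)$, where $F$ is a sum of independent $\mathrm{Bernoulli}(1-m_k)$ variables. Since $\Pr(F=0)=g_t(x)$, Lemma 1 gives, conditionally on the past and on $a^t$,
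$$|\mathbb E\hat g_t(x)-g_t(x)|\le b,\qquad\mathbb E\hat g_t(x)^2\le b^{1-2s},\qquad|\eta\hat g_t(x)|\le b^s\le1.\tag{4}$$

By the Azuma–Hoeffding inequality, with probability at least $1-1/T$ all empirical means on levels with thresholds are within $T^{-1/3}$ of the true means. The opposite event adds at most $1$ to the regret and $L$ to the violation. On the good event, $\mathcal P\subseteq\hat{\mathcal P}$, and every member of $\hat{\mathcal P}$ misses each threshold by at most $2LT^{-1/3}$. Exploration adds at most $bL$ per round, and step 1 adds at most $LT_0$. This proves the violation bound.

For $u\in\hat{\mathcal P}$, the Pythagorean inequality for relative entropy and the bound $e^y\le1+y+y^2$ for $y\le1$ give
$$\mathrm{KL}(u\|p_{t+1})\le\mathrm{KL}(u\|p_t)-\eta\langle u-p_t,\hat g_t\rangle+\eta^2\langle p_t,\hat g_t^2\rangle .$$
Also $\mathrm{KL}(u\|p_{T_0+1})\le\Lambda$. Summing and using (4), conditionally on step 1,
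$$\mathbb E\sum_{t>T_0}\langle u-p_t,g_t\rangle\le\frac\Lambda\eta+\eta Tb^{1-2s}+2bT=4bT.$$
Exploration costs at most another $bT$, and step 1 costs at most $T_0$. ∎

*Remark.* Theorem 1 holds for any acyclic site with $n$ pages, in which different links may lead to different pages, provided every page reports on its displayed links. In (3), simulate a walk from the homepage. On page $k$, follow a uniform link of $I_k\cap U_k$ and record a failure with probability $1-a^t_{k,i}$. If the intersection is empty, follow a uniform link of $I_k$ and record nothing. No page is visited twice, so the recorded count is again $\mathrm{Bin}(F,\rho)$.

### C. Lower Bound

The lower bound needs neither thresholds nor non-stationarity.

**Theorem 2.** *Let $K\ge2L$ and $0<s<s_-$. There are $c,C>0$, depending only on $K,L,s$, with the following property. If $C\ln(2T)\le n\le T$, then for every algorithm there is an environment with i.i.d. arrays $a^t\in\{0,1\}^{n\times K}$ on which*
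$$\mathrm{Reg}(T)\ge c\,n^{\frac1{2s+1}}T^{\frac{2s}{2s+1}}.$$

The proof amplifies a hard site of constant size, which we call a gadget. A gadget has $\ell$ levels and $R$ distinguished selections $x^1,\dots,x^R$, called *candidates*. It comes with a finite probability space carrying a random binary array and mean-zero variables $\psi_1,\dots,\psi_R\in[-1,1]$. Write $g(x)$ and $\mathrm{obs}(x)$ for the reward and feedback of a selection $x$, and put
$$\chi_i(x)=\mathbb E\big[(\mathbb E[\psi_i\mid\mathrm{obs}(x)])^2\big].$$
Tilting the probability measure by $\psi_i$ will favor candidate $i$, and $\chi_i(x)$ measures how visible the tilt is to $x$. By Jensen's inequality, enlarging the observation can only increase $\chi_i$.

We speak of an *$s$-gadget* if the following hold for some $\varepsilon>0$.

- **(G1)** Any two candidates display disjoint sets on at least two levels.
- **(G2)** $\mathbb Eg(x^i)$ does not depend on $i$, and $\mathbb E[\psi_ig(x^i)]=\varepsilon$ for all $i$.
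- **(G3)** $\frac1R\sum_i\chi_i(x)\le\varepsilon^{2s}$ for every selection $x$.
- **(G4)** $R\ge2\varepsilon^{-(2s+1)}$, and $\chi_i(x^j)\le\varepsilon^{2s+2}/4$ for $i\ne j$.

**Lemma 2.** *Suppose that an $s$-gadget exists. Let $N,r\ge1$ be integers with $Nr\ell\le n$ and $T\le N\varepsilon^{-(2s+1)r}$. Then every algorithm has regret at least $T\varepsilon^r/(64rRL^\ell)$ on some i.i.d. binary environment.*

*Proof.* We have $\varepsilon=\mathbb E[\psi_i(g(x^i)-\frac12)]\le\frac12$, so $R\ge4$. Put $\kappa=1/(4rRL^\ell)\le1/16$. Since $g(x)\in[0,1]$ is a function of $\mathrm{obs}(x)$, (G4) implies
$$|\mathbb E[\psi_ig(x^j)]|\le\varepsilon/2\quad(i\ne j),\qquad\frac1R\sum_i\chi_i(x^j)\le\varepsilon^{2s+1}.\tag{5}$$

*The environment.* Form $N$ groups, each consisting of $r$ blocks of $\ell$ levels. Give each group an independent uniform secret $\theta\in[R]^r$. In each round one group is chosen uniformly, and all links outside it have value $1$. Inside it, one of two things happens.

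- With probability $1-\kappa$ there is a *test*. Choose a block and a candidate uniformly. In that block, only the candidate's links have value $1$. In the other blocks all links have value $1$.
- With probability $\kappa$ there is a *signal*. Draw gadget outcomes $\omega_1,\dots,\omega_r$ for the blocks, with density $1+\frac12\prod_{j=1}^r\psi_{\theta_j}(\omega_j)$ relative to the product measure.

*Gaps.* A *path* of a selection consists of one displayed link from each level. For a selection $y$ in one block, let $\tau(y)$ be the fraction of its $L^\ell$ paths that are paths of some candidate. By (G1), paths of different candidates differ on at least two levels. The paths of $y$ are connected by single-level changes. Hence $\tau(y)=1$ if $y$ is a candidate, and $\tau(y)\le1-L^{-\ell}$ otherwise.

Given that a group is chosen, its selection $y=(y_1,\dots,y_r)$ has mean reward
$$\mu_\theta(y)=\frac{1-\kappa}{rR}\sum_j\tau(y_j)+\kappa\Big(\prod_j\mathbb Eg(y_j)+\frac12\prod_j\mathbb E[\psi_{\theta_j}g(y_j)]\Big).$$
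The last bracket is a mean reward, so it lies in $[0,1]$. Call $y$ *regular* if all its blocks are candidates, and let $y^\theta=(x^{\theta_1},\dots,x^{\theta_r})$. For irregular $y$, the gap $\mu_\theta(y^\theta)-\mu_\theta(y)$ is at least $4\kappa(1-\kappa)-\kappa\ge\kappa$. For regular $y\ne y^\theta$, it is at least $\kappa\varepsilon^r/4$, by (G2) and (5).

The regret is at least the average over groups of the expected sum of gaps over all $T$ rounds. It suffices to show that this sum is at least $\kappa T\varepsilon^r/16$ for each group, on average over the secrets.

*Information.* Fix a group and the secrets of all other groups. Let $P_\theta$ be the law of the interaction when this group's secret is $\theta$. Let $Q$ be the law when its signal density is replaced by $1$. After each round, reveal to the algorithm which group was chosen and whether there was a signal.

In a signal round of our group, the likelihood ratio of the feedback is $1+X/2$, where $X=\prod_j\mathbb E[\psi_{\theta_j}\mid\mathrm{obs}(y_j)]$ has mean zero under $Q$. We have $-\ln(1+v)\le-v+v^2$ for $|v|\le1/2$. So a round in which $y$ is displayed contributes at most
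$$\frac{\kappa}{4N}\prod_j\chi_{\theta_j}(y_j)$$
to $\mathrm{KL}(Q\|P_\theta)$. Averaged over $\theta$, the product is at most $\varepsilon^{2sr}$ by (G3). For regular $y$, its average is at most $\varepsilon^{(2s+1)r}$ by (5).

Let $n_0=N\varepsilon^{-2sr}$, so that $n_0\ge T\varepsilon^r$. Stop the interaction as soon as the number of irregular selections exceeds $n_0$, withholding that round's feedback. Since $Q$ does not depend on $\theta$, the chain rule bounds the average divergence of the stopped transcripts by
$$\frac\kappa{4N}\big(n_0\varepsilon^{2sr}+T\varepsilon^{(2s+1)r}\big)\le\frac\kappa2 .$$
By Pinsker's and Jensen's inequalities, their average total variation distance is at most $1/8$.

Let $E_\theta$ be the event that the interaction is not stopped and $y^\theta$ is displayed more than $T/2$ times. These events are disjoint, so the average of $Q(E_\theta)$ is at most $R^{-r}\le1/4$. Hence the average of $P_\theta(E_\theta)$ is below $1/2$. Outside $E_\theta$, the gaps sum to at least $\min\{\kappa n_0,\kappa T\varepsilon^r/8\}=\kappa T\varepsilon^r/8$. ∎

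*Proof of Theorem 2.* Choose $s'\in(s,s_-)$ and take an $s'$-gadget, which exists by Lemma 4 below. Let $r$ be the least positive integer with $\varepsilon^{-(2s'+1)r}\ge2r\ell T/n$. Then $r=O(\ln(2T/n))$, so $r\ell\le n$ if $C$ is large.

The integer $N=\lfloor n/(r\ell)\rfloor\ge n/(2r\ell)$ satisfies the hypotheses of Lemma 2. By minimality of $r$, we have $\varepsilon^r\ge\varepsilon\,(n/(2r\ell T))^{1/(2s'+1)}$. The regret is therefore at least a constant times
$$\frac{T\,(n/T)^{1/(2s'+1)}}{\ln^2(2T/n)}.$$
Since $s'>s$ and $n\le T$, this is at least a constant times $T(n/T)^{1/(2s+1)}$. ∎

### D. Construction of the Gadget

The gadget must force the algorithm to spread its attention over the whole pool, although it may display whatever it likes. We single out a *default* set of $L$ links and hide two counts of failures, one on default links and one on the others. The tilt is a product of functions of the two counts, so both counts must be seen. We will show that an algorithm that sees a fraction $\gamma$ of the first kind of failure sees a fraction $\beta$ of the second, where
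$$\beta\le(1-\gamma)H(L)+\gamma H(L-1).\tag{6}$$

We first choose the two functions. Let $F$ be uniform on $\{0,\dots,D\}$, and let $W\sim\mathrm{Bin}(F,\beta)$. For a real polynomial $f(\zeta)=\sum_{j\le D}f_j\zeta^j$, put
$$V_f(\beta)=\mathbb E\big[(\mathbb E[f_F\mid W])^2\big].$$
This is non-decreasing in $\beta$, because a smaller $\beta$ is obtained by thinning $W$ further. We abbreviate $V_{f^A},V_{f^B}$ to $V_A,V_B$.

**Lemma 3.** *Let $K\ge 2L$ and $0<s<s_-$. There are $D\ge1$, $\xi\in(0,1)$ and real polynomials $f^A,f^B$ of degree at most $D$, with coefficients in $[-1,1]$ and $f^B(1)=0$, such that*
$$\varepsilon_0:=\frac{f^A(0)f^B(0)}{q(D+1)^2}>0,\qquad\delta_0:=\sup\,2V_A(\gamma)V_B(\min\{1,\beta+\xi\})<\varepsilon_0^{2s}.$$
*The supremum is over all $\gamma,\beta\in[0,1]$ that satisfy (6).*

*Proof.* If $s<1$, take $D=1$, $\xi=1/2$, $f^A=1$ and $f^B=\lambda(1-\zeta)$. Then $\varepsilon_0=\lambda/(4q)$ and $\delta_0\le2\lambda^2$, so a small $\lambda>0$ works.

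Now let $1\le s<s_-$. Put $q'=q(H(L)-H(L-1))$, a non-negative integer, and $\rho_*=qH(L)/(q+q')$. Then $1/\rho_*-1=s_-$, and (6) reads
$$\frac{q'\gamma+q\beta}{q'+q}\le\rho_*.\tag{7}$$
Define
$$\sigma(\beta)=\frac2{\xi+2(1-\xi)\beta}-1,\qquad\Phi(\zeta)=\exp\Big(1-\frac2{1-(1-\xi)\zeta}\Big).$$
On $[0,1]$ the function $\sigma$ is positive, decreasing and convex. Fix $\xi$ so small that $\rho_*+\xi\le1$ and $\sigma(\rho_*+\xi)>(1+\xi)s$.

Let $\mathbb D_\beta$ be the closed disc with center $1-\beta$ and radius $\beta$. For $\zeta\in\mathbb D_\beta$, the point $1-(1-\xi)\zeta$ lies in the disc with real diameter $[\xi,\xi+2(1-\xi)\beta]$. Its reciprocal therefore has real part at least $1/(\xi+2(1-\xi)\beta)$. Hence $|\Phi|\le e^{-\sigma(\beta)}$ on $\mathbb D_\beta$.

The function $\Phi$ is analytic and non-zero on a neighborhood of the unit disc $\mathbb D_1$. Multiplying a sufficiently long Taylor polynomial by $e^{-\xi}$ gives a real polynomial $P$ with $|P|\le|\Phi|$ on $\mathbb D_1$ and $P(0)=e^{-1-\xi}$. For an integer $m$, set
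$$f^A=P^{mq'},\qquad f^B=\tfrac12(1-\zeta)P^{mq}.$$
Both are bounded by $1$ on $\mathbb D_1$, so their coefficients lie in $[-1,1]$. Let $d$ be the larger of their degrees, and let $D=\lceil d/\xi\rceil=O(m)$.

Take $\beta\in[\xi,1]$, and write $B_{jk}=\Pr(\mathrm{Bin}(j,\beta)=k)$. For either polynomial $f$,
$$V_f(\beta)=\sum_{k\le d}\frac{\big(\sum_jf_jB_{jk}\big)^2}{(D+1)\sum_{j\le D}B_{jk}}.$$
Each $k\le d$ is a mode of $\mathrm{Bin}(j,\beta)$ for some $j\le D$. For $\beta=1$ take $j=k$. For $\beta<1$, the mode $\lfloor(j+1)\beta\rfloor$ rises from $0$ to at least $d$ in steps of at most one.

A mode has probability at least $1/(D+1)$, so every denominator is at least $1$. The numerators are the squared coefficients of $f(1-\beta+\beta\zeta)$. By Parseval's identity, $V_f(\beta)\le\max_{\mathbb D_\beta}|f|^2$.

Apply this at $\gamma'=\min\{1,\gamma+\xi\}$ and $\beta'=\min\{1,\beta+\xi\}$. Monotonicity, the convexity of $\sigma$ and (7) give
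$$V_A(\gamma)V_B(\beta')\le e^{-2m(q'\sigma(\gamma')+q\sigma(\beta'))}\le e^{-2m(q+q')\sigma(\rho_*+\xi)}.$$
On the other hand, $\varepsilon_0=e^{-m(q+q')(1+\xi)}/(2q(D+1)^2)$. By the choice of $\xi$, we have $\delta_0<\varepsilon_0^{2s}$ for large $m$. ∎

**Lemma 4.** *If $K\ge2L$ and $0<s<s_-$, then an $s$-gadget exists.*

*Proof.* Take $D,\xi,f^A,f^B$ from Lemma 3. We will choose an integer $M\ge2D$ large, and then $R$ much larger.

*Step 1: Levels and candidates.* Write $\circ$ for the default set $\{1,\dots,L\}$. Identify the $q$ sets of size $L$ that are disjoint from it with the elements of $\mathbb Z_q$, in any way. The levels are indexed by the words $z\in(\{\circ\}\cup\mathbb Z_q)^R$. Candidate $i$ displays the set $z_i$ on level $z$. Property (G1) holds, because we may take $z_i=\circ\ne z_j$ or $z_j=\circ\ne z_i$.

*Step 2: The random array.* Draw $c=(c_1,\dots,c_M)$ uniformly from $\mathbb Z_q^M$. For each $i\in[R]$, independently, draw:

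- a count $F_i$, uniform on $\{0,\dots,D\}$;
- a shift $v_i$, uniform on $\mathbb Z_q$;
- $F_i$ independent uniform elements of $[M]$, which form a set $Y_i$.

Define an $M\times R$ matrix with rows $z^1,\dots,z^M$ by
$$z^e_i=c_e+v_i\ \text{ if }e\in Y_i,\qquad z^e_i=\circ\ \text{ otherwise}.$$
Let $p=\Pr(1\in Y_1)$, so that $1/(2M)\le p\le D/M$. Let $\pi$ give mass $1-p$ to $\circ$ and mass $p/q$ to each element of $\mathbb Z_q$. Given $c$, the columns are independent and each row has law $\pi^{\otimes R}$. In particular, each single row is independent of $c$.

Independently of all this, draw $F_0$ uniformly from $\{0,\dots,D\}$, and draw $F_0$ independent words $w^1,\dots,w^{F_0}$ from $\pi^{\otimes R}$. All links have value $1$, except for the following, which have value $0$:

- (A) the default links on levels $w^1,\dots,w^{F_0}$;
- (B) the links of $c_e$ on level $z^e$, for each $e\in[M]$.

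Finally put
$$\psi_i=f^A_{F_0}\,\psi_i^B,\qquad\psi^B_i=f^B_{F_i}\mathbf 1\{v_i=0\}.$$
These lie in $[-1,1]$, and they have mean zero because $f^B(1)=0$.

*Step 3: Property (G2).* By symmetry, $\mathbb Eg(x^i)$ does not depend on $i$. The levels with $z_i=\circ$ affect $g(x^i)$ only through (A). They contribute the factor $1$ if every word $w$ in (A) has $w_i\ne\circ$, and $0$ otherwise. Given $F_0$, the first case has probability $p^{F_0}$.

The remaining levels affect $g(x^i)$ only through (B). When $v_i=0$, they contribute $\mathbf 1\{F_i=0\}$, because candidate $i$ displays exactly $c_e$ on level $z^e$ for each $e\in Y_i$. Hence
$$\varepsilon=\mathbb E[\psi_ig(x^i)]=\frac{f^A(p)f^B(0)}{q(D+1)^2}.$$
This does not depend on $R$, and it tends to $\varepsilon_0$ as $M\to\infty$.

*Step 4: What a selection sees.* Fix any selection $x=(I_z)_z$. Let $O_A$ be the list, without indices, of those words $w$ in (A) for which $I_w$ contains a default link. Let
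$$S=\{e:c_e\cap I_{z^e}\ne\emptyset\},\qquad O_B=\big(S,\;c,\;(z^e)_{e\in S}\big).$$
Then $\mathrm{obs}(x)$ is a function of $(O_A,O_B)$.

Let $\gamma$ be the probability that $I_z$ contains a default link when $z\sim\pi^{\otimes R}$. The length of $O_A$ is $\mathrm{Bin}(F_0,\gamma)$. Given its length, $O_A$ is independent of $F_0$. Since (A) and (B) are independent,
$$\chi_i(x)\le V_A(\gamma)\,\chi^B_i,\qquad\chi_i^B:=\mathbb E\big[(\mathbb E[\psi^B_i\mid O_B])^2\big].\tag{8}$$
Since $z^e$ is independent of $c_e$, the number $\beta:=\mathbb E|S|/M$ equals $\mathbb EH(|I_z\setminus\circ|)$. Thus $(\gamma,\beta)$ satisfies (6).

*Step 5: The size of $S$ is concentrated.* Fix $c$ and two rows $e\ne e'$. Let $u,u'$ be functions of one symbol, each with variance $1$ under $\pi$, shifted so that $u(\circ)=u'(\circ)=0$. For every symbol $a\ne\circ$ we have $1\ge\pi(\circ)\pi(a)u(a)^2$. Hence $u(a)^2\le4qM$, and likewise for $u'$. Since $\Pr(e,e'\in Y_i)\le D^2/M^2$,
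$$\big|\mathrm{Cov}\big(u(z^e_i),u'(z^{e'}_i)\mid c\big)\big|\le4qM\Big(\frac{D^2}{M^2}+p^2\Big)\le\frac{8qD^2}M.$$

Witsenhausen [14] proved that, for independent pairs $(X_i,X_i')$, the maximal correlation between the vectors $(X_i)_i$ and $(X'_i)_i$ is the largest maximal correlation of a single pair. So, given $c$, the indicators of $e\in S$ and $e'\in S$ have covariance at most $8qD^2/M$.

Their conditional means depend only on $c_e$ and on $c_{e'}$ respectively, and are therefore independent. It follows that $\mathrm{Var}(|S|/M)\le9qD^2/M$, and
$$\Pr\big(|S|/M>\beta+\xi\big)\le\frac{9qD^2}{\xi^2M}.\tag{9}$$
This bound is uniform in $x$ and $R$.

*Step 6: The set $S$ cannot be tailored to many columns.* For a fixed $J\subseteq[M]$, put
$$\mathcal V_J=\big(c,(z^e)_{e\in J}\big),\qquad\phi^J_i=\mathbb E[\psi^B_i\mid\mathcal V_J],\qquad\Delta^J_i=\psi^B_i-\phi^J_i .$$
On the event $S=J$,
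$$\mathbb E[\psi^B_i\mid O_B]=\phi_i^J+\frac{\mathbb E[\Delta_i^J\mathbf 1\{S=J\}\mid\mathcal V_J]}{\Pr(S=J\mid\mathcal V_J)}.\tag{10}$$

Consider the second term. Given $\mathcal V_J$, the variables $\Delta^J_1,\dots,\Delta^J_R$ are independent, with mean zero and variance at most $1$. Bessel's inequality gives
$$\sum_i\big(\mathbb E[\Delta^J_i\mathbf 1\{S=J\}\mid\mathcal V_J]\big)^2\le\Pr(S=J\mid\mathcal V_J).$$
So the squares of the second term, summed over $i$ and integrated over $\{S=J\}$, total at most $1$.

Now consider the first term. The variable $\phi^J_i$ depends only on $c$ and on the entries of column $i$ in the rows $J$. These entries are determined by $c$, $v_i$ and the list of those draws of column $i$ that fall in $J$. That list has length $\mathrm{Bin}(F_i,|J|/M)$, and given its length it is independent of $F_i$. Hence
$$\mathbb E[(\phi^J_i)^2\mid c]\le V_B(|J|/M).\tag{11}$$
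Given $c$, the variables $(\phi_i^J)^2\in[0,1]$ are independent. Therefore
$$\mathbb E\Big[\frac1R\sum_i(\phi^J_i)^2-V_B(|J|/M)\Big]_+\le R^{-1/2}.$$

Square (10), use $(a+a')^2\le2a^2+2a'^2$, and sum over the $2^M$ sets $J$. This gives
$$\frac1R\sum_i\chi^B_i\le2\,\mathbb EV_B(|S|/M)+2^{M+2}R^{-1/2}.$$
Combining this with (8), (9), Lemma 3 and $V_A,V_B\le1$, we obtain for every $x$
$$\frac1R\sum_i\chi_i(x)\le\delta_0+\frac{18qD^2}{\xi^2M}+\frac{2^{M+2}}{\sqrt R}.\tag{12}$$

*Step 7: Candidates see little of each other.* Let $x=x^j$ and $i\ne j$. The default set meets no $c_e$, so $S\subseteq Y_j$. Thus $O_B$ is determined by $c$, the columns other than $i$, and the entries of column $i$ in the rows $Y_j$. Given $c$, column $i$ is independent of the others, and $|Y_j|\le D$. So (8) and (11) give
$$\chi_i(x^j)\le V_B(D/M).\tag{13}$$
As $M\to\infty$, the right side tends to $(\mathbb Ef^B_F)^2=0$.

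*Step 8: Parameters.* Recall that $\delta_0<\varepsilon_0^{2s}$ and $\varepsilon\to\varepsilon_0$. Choose $M$ so large that $\varepsilon>0$, the first two terms of (12) sum to less than $\varepsilon^{2s}$, and (13) is at most $\varepsilon^{2s+2}/4$. Then choose $R\ge2\varepsilon^{-(2s+1)}$ so large that (12) is at most $\varepsilon^{2s}$. This gives (G3) and (G4). ∎

## IV. Comparative Study

In this section we compare the rates across display sizes, rewards and kinds of feedback. The comparison is analytical; we report no experiments.

### A. Pool Size and Display Size

Let $\mathrm{Reg}^*(n,T)$ be the minimax regret without thresholds. Theorems 1 and 2 give our main conclusion.

**Corollary 1.** *Let $L=1$, $K\ge2$ and $\nu>0$. There are $c,C>0$ such that, whenever $C\ln(2T)\le n\le T$,*
$$c\,T\Big(\frac nT\Big)^{\frac1{2K-1}+\nu}\le\mathrm{Reg}^*(n,T)\le5\,T\Big(\frac{n\ln K}T\Big)^{\frac1{2K-1}}+1 .$$
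*This holds both for i.i.d. and for adversarial environments.*

Logarithmic depth is necessary for the lower bound. Indeed, Exp3 [16] on all $K^n$ selections has regret $T^{1/2+o(1)}$ when $n=o(\log T)$.

For general $L$, we have $1-\rho\le e^{-L^2/K}$ and $H(L-1)\le H(L)\le L^2/(K-L)$. Consequently
$$s_-\ge\frac K{L^2}-2,\qquad s_+\le\max\Big\{1,\frac K{L^2}\Big\}.$$
If $\sqrt{K\ln2}\le L\le K/2$, then $s_+=1$, and the optimal exponents are those of $n^{1/3}T^{2/3}$. A display of about $\sqrt K$ links therefore gives the same exponents as a display of half the pool.

| $(K,L)$ | Exponent of $T$, lower bound | Exponent of $T$, upper bound |
|---|---|---|
| $(2,1)$ | $2/3$ | $2/3$ |
| $(3,1)$ | $4/5$ | $4/5$ |
| $(4,1)$ | $6/7$ | $6/7$ |
| $(10,2)$ | $42/55\approx0.7636$ | $56/73\approx0.7671$ |
| $(20,2)$ | $272/305\approx0.8918$ | $306/343\approx0.8921$ |
| $(225,20)$, the sizes used in [1] | $2/3$ | $2/3$ |

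### B. Other Rewards and Feedback

The levels may also be read as $n$ slots on one page, where a visit succeeds if at least one link is clicked.

**Corollary 2.** *Corollary 1 also holds for the coverage reward $1-\prod_k(1-a^t_{k,i_k})$, where $i_k$ is the link displayed on level $k$.*

*Proof.* After replacing $a$ by $1-a$, the task is to minimize (1). In Theorem 1, reverse the sign of $\hat g_t$.

In Lemma 2, use the signal density $1-\frac12\prod_j\psi_{\theta_j}$ and take $\kappa=1/(4rK^\ell)$. In a test, choose a uniform non-candidate of the block in place of a candidate; non-candidates exist by (G1). An irregular selection then has gap at least $(1-\kappa)/(rK^\ell)-\kappa\ge\kappa$. The rest of the proof is unchanged. ∎

Observing every level is essential. Suppose instead that the algorithm sees its links only up to and including the first zero.

**Corollary 3.** *Let $L=1$ and $K\ge2$. With feedback that stops at the first zero, the conclusion of Theorem 2 holds for every $s>0$. Hence no algorithm has regret $\mathrm{poly}(n)\,T^{1-c}$ for any $c>0$. The same is true if only the compound reward is observed.*

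*Proof.* Lemma 2 uses two properties of the feedback: a block's reward is a function of its feedback, and the site's feedback is a function of the blocks' feedbacks. Both still hold.

Take $R\ge2^{2s+2}$ levels. Link $2$ on each level is an independent fair bit, and all other links have value $1$. Candidate $i$ displays link $2$ on level $i$ and link $1$ elsewhere. Let $\psi_i=2a_{i,2}-1$, so that $\varepsilon=1/2$.

Here $\chi_i(x)$ is the probability that $x$ observes $a_{i,2}$. The expected number of fair bits observed is at most $2$, so $\sum_i\chi_i(x)\le2$. Also $\chi_i(x^j)=0$ for $i\ne j$. This is an $s$-gadget. Taking $n=\Theta(\log T)$ and $s$ large gives the second claim. The compound reward is a function of this feedback, which gives the third. ∎

### C. Computation

**RExp** takes time exponential in $n$, and some inefficiency is unavoidable. Let $K=2$ and $L=1$, and take the levels to be the vertices of a graph. In each round pick a uniformly random oriented edge, and give value $0$ only to link $1$ at its tail and link $2$ at its head. The mean reward of a selection is half the fraction of edges that it cuts. A polynomial-time algorithm with regret $\mathrm{poly}(n)T^{1-c}$ would therefore solve Max-Cut in randomized polynomial time.

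## V. Related Work

One line of work treats multi-level or product rewards under independence. After [1], Chen, Cai, Huang and Lui [2] obtained $O(\sqrt{T\ln T})$ regret and violation for two independent stochastic levels. Rates of order $\sqrt T$ are now known for ordinary bandits with adversarial rewards and stochastic constraints; see [3] and its references. Mussi et al. [4] study products of many independent observed factors, and Kveton et al. [5] study independent factors observed up to the first zero. In those two models the best action is determined by the means of the individual links, which is false in ours.

A second line concerns dependent arms with non-linear rewards. The closest work is by Simchowitz, Jamieson and Recht [6], who choose a subset of arms to maximize the largest outcome. They prove exponential lower bounds, including under semi-bandit feedback, by planting a parity. The product density in Lemma 2 is a version of that device. Their gaps are exponentially small, and they ask whether moderate gaps allow one to avoid exhaustive search. Corollary 2 gives the exact exponent for the variant with one arm per slot.

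Chen, Han and Wang [7] prove exponential minimax rates when only the compound reward is seen, and Cesa-Bianchi and Papini [8] do so for the winner's reward under winner feedback. Efficient algorithms for coverage [17], [18] compete with a constant fraction of the optimum, whereas our regret is against the optimum itself. Lattimore [19] constructs partial monitoring games with every exponent in $[1/2,1]$. Here an infinite family of exponents arises within a single semi-bandit problem.

Our analytic tools come from lossy population recovery. It was introduced by Dvir et al. [9] and solved in polynomial time by Moitra and Saks [10]. Sharp bounds are due to Polyanskiy, Suresh and Wu [11] and to De, O'Donnell and Servedio [12]. Lemma 1 is from [11], and the function $\Phi$ in Lemma 3 follows their use of analytic functions that are small on the discs $\mathbb D_\beta$. In that literature the erasures are random. Our algorithm chooses what to observe, so those lower bounds do not apply, and Lemma 4 supplies the missing step. Its indexing of levels by words is the long code of Bellare, Goldreich and Sudan [13]. Its Step 6 is a second-moment form of a principle familiar from Raz [15]: one event cannot bias many independent coordinates.

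## VI. Conclusion

We studied $n$-level links selection without independence between levels. Multi-level feedback makes the cost of depth polynomial, even with thresholds and an adaptive environment. With one link per level, the optimal exponents are those of $n^{1/(2K-1)}T^{(2K-2)/(2K-1)}$. With between $\sqrt{K\ln2}$ and $K/2$ links per level, they are those of $n^{1/3}T^{2/3}$.

For $1<L<\sqrt{K\ln2}$ a gap can remain between $s_-$ and $s_+$, and we prove no lower bound for $L>K/2$. The constants in Theorem 2 deteriorate very quickly with $K$ and as $s$ approaches $s_-$. The theorem therefore identifies the exponents, but does not predict the regret of a site of practical size.

## References

[1] K. Cai, K. Chen, L. Huang, J. C. S. Lui. Multi-level feedback web links selection problem: Learning and optimization. arXiv:1709.02664, 2017.

[2] K. Chen, K. Cai, L. Huang, J. C. S. Lui. Beyond the click-through rate: Web link selection with multi-level feedback. IJCAI, 2018.

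[3] F. E. Stradi, K. Kalupahana, M. Castiglioni, A. Marchesi, N. Gatti. Truly adapting to adversarial constraints in constrained MABs. arXiv:2602.14543, 2026.

[4] M. Mussi, S. Drago, M. Restelli, A. M. Metelli. Factored-reward bandits with intermediate observations. ICML, 2024.

[5] B. Kveton, Z. Wen, A. Ashkan, C. Szepesvári. Combinatorial cascading bandits. NIPS, 2015.

[6] M. Simchowitz, K. Jamieson, B. Recht. Best-of-K bandits. COLT, 2016. arXiv:1603.02752.

[7] X. Chen, Y. Han, Y. Wang. Adversarial combinatorial bandits with general non-linear reward functions. ICML, 2021. arXiv:2101.01301.

[8] N. Cesa-Bianchi, M. Papini. m-set adversarial bandits with winner feedback. arXiv:2610.10128, 2026.

[9] Z. Dvir, A. Rao, A. Wigderson, A. Yehudayoff. Restriction access. ITCS, 2012.

[10] A. Moitra, M. Saks. A polynomial time algorithm for lossy population recovery. FOCS, 2013.

[11] Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. COLT, 2017. arXiv:1702.05574.

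[12] A. De, R. O'Donnell, R. Servedio. Sharp bounds for population recovery. arXiv:1703.01474, 2017.

[13] M. Bellare, O. Goldreich, M. Sudan. Free bits, PCPs, and nonapproximability: Towards tight results. SIAM J. Comput. 27(3), 1998.

[14] H. S. Witsenhausen. On sequences of pairs of dependent random variables. SIAM J. Appl. Math. 28(1), 1975.

[15] R. Raz. A parallel repetition theorem. SIAM J. Comput. 27(3), 1998.

[16] P. Auer, N. Cesa-Bianchi, Y. Freund, R. E. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput. 32(1), 2002.

[17] F. Radlinski, R. Kleinberg, T. Joachims. Learning diverse rankings with multi-armed bandits. ICML, 2008.

[18] M. Streeter, D. Golovin. An online algorithm for maximizing submodular functions. NIPS, 2008.

[19] T. Lattimore. Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret. COLT, 2022. arXiv:2202.10997.
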